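\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\negl}{O(n^{-\infty})}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Conditional Distribution Specification Testing with Many Parameters:\\ A Feasible Rosenblatt Transform and Its Dimension Threshold}
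\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how many parameters a conditional distribution model may contain if it is to be tested as though they were known. For multi-index models with $s$ derivatives and $p\le n^{\alpha}$ parameters, where $\alpha<1-1/s$, we construct a randomized Rosenblatt transform of all but $o(n)$ observations that is a uniform sample, asymptotically in total variation. Neither sparsity nor Gaussian covariates are required. Under $n^{-1/2}$ alternatives orthogonal to the scores, the transform has asymptotically the same law as the transform at the true parameter. Every test of uniformity thus becomes a specification test, with its level and local power unchanged. In particular, Pearson's statistic is chi-squared for arbitrary growing partitions, including partitions learned sequentially from the transformed responses. Infinitely differentiable models admit every $\alpha<1$. The exponent is sharp: for $\alpha>1-1/s$, there is a model with $s$ derivatives in which no test detects a set of such alternatives.
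\end{abstract}

\section{Introduction}

We construct a feasible version of the Rosenblatt (1952) transform for conditional distribution models with many parameters. If the continuous conditional CDF $F_{\theta}$, $\theta\in\R^p$, is correctly specified, then the variables $U_i=F_{\theta_0}(Y_i\mid X_i)$ are independent and uniform given the covariates. A statistician who observed them could apply any test of uniformity, and its null distribution would not involve the model. We ask how large $p$ may be before the estimation of $\theta_0$ makes this impossible.

Delgado and Vainora (2022) use a contingency table of the $U_i$ and the covariates as an infeasible benchmark, and obtain chi-squared limits for Pearson and Wald statistics after estimation. Their theory requires a fixed number of cells, covariate partitions that converge within a VC class, and a fixed dimension. They leave growing partitions and growing dimension open. The dimension is a real obstacle. Suppose that the responses are normal with unit variance and fall into $p$ groups of equal size with unknown means. The maximum likelihood residuals have variance $1-p/n$. The count of fitted transforms in the middle third of $[0,1]$ then has a bias of order $p$ and a standard deviation of order at most $\sqrt n$, so its standardized version diverges when $p/\sqrt n\to\infty$. Mammen (1996) studies this effect for residual empirical processes.

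We show that the true limit is set by the smoothness of the model. Let the conditional density depend on $\theta$ through a fixed number of linear indices and have $s\geq2$ derivatives in them. For $p\le n^\alpha$ with $\alpha<1-1/s$, we construct variables $\widetilde U_i$ whose joint law approaches that of the $U_i$ in total variation. This holds under the null and under local alternatives orthogonal to the scores. A single transformation therefore serves all test statistics, and the restrictions on partitions disappear. For $\alpha>1-1/s$, no procedure can achieve this in general.

The construction starts from a Bayesian fact. If $\theta_0$ were drawn from a known prior, the transform evaluated at one posterior draw would be exactly uniform (Johnson, 2004, 2007). Since $\theta_0$ is fixed, we supply the prior ourselves. Given a preliminary estimator $\check\theta$, we first build a statistic $D$ whose whole law is close to $N(\theta_0-\check\theta,\sigma^2I_p)$. We then replace a vanishing fraction of the responses, so that the sample behaves as if it had been generated at the parameter $\theta_0-D$. That parameter has the known distribution $N(\check\theta,\sigma^2I_p)$, and the Bayesian fact applies.

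Earlier ways of removing the estimation effect are of three kinds. Exact methods use sufficiency or invariance, and include random substitution (Durbin, 1961), the conditional probability integral transform (O'Reilly and Quesenberry, 1973), and recursive residuals (Brown, Durbin, and Evans, 1975). Martingale transforms (Khmaladze, 1982; Bai, 2003; Delgado and Stute, 2008) apply to general models and give weak convergence of empirical processes for fixed $p$. The theory of random cells (Pollard, 1979; Andrews, 1988; Delgado and Raiola, 2026) is also a weak-convergence theory. Finally, approximate co-sufficient sampling (Barber and Janson, 2022; Bhaduri et al., 2025) and the synthetic data of Awan and Cai (2020) give total variation guarantees for resampled data sets. These are the closest to ours in the strength of their conclusion. We know of no such result for general smooth models with $p$ beyond $\sqrt n$. For the related problem of checking a regression function, Hu, Li, and Xia (2026) require $p^3\log n/n\to0$, and Jankov\'a et al.\ (2020) rely on sparsity.

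The exponent $1-1/s$ is familiar from the estimation of low-dimensional targets. It appears for smooth functionals in Koltchinskii (2022), and for higher-order orthogonal moment conditions in Bonhomme, Jochmans, and Weidner (2024), whose construction inverts the covariance matrix of the higher-order scores. Those results remove the bias of a given statistic. Here the joint law of $n-o(n)$ variables has to be corrected, and only the ordinary information matrix is inverted. We borrow unbiased estimation by Hermite polynomials (see Cai and Low, 2011) and the idea of converting one experiment into another with a nearly positive signed kernel (see Lou, Bresler, and Pananjady, 2024). Gaussian approximation of regression experiments goes back at least to Grama and Nussbaum (1998). Our lower bound uses the two-prior method, as in Lepski, Nemirovski, and Spokoiny (1999).

Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:normal} constructs $D$, and Section~\ref{sec:feasible} constructs the transform. Section~\ref{sec:grouping} applies it to Pearson tests, Section~\ref{sec:power} studies power, and Section~\ref{sec:threshold} gives the lower bound. Section~\ref{sec:conclusion} concludes. Proofs are collected in the Appendix.

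\section{The Testing Problem}\label{sec:problem}

We condition on the covariates throughout, and allow the model and design to vary with $n$. The null hypothesis is
\[
H_0:\quad Y_1,\dots,Y_n\text{ are independent, and }Y_i\text{ has density }f_{i,\eta_i},\quad \eta_i=Z_i\theta_0,
\]
for some $\theta_0\in\Theta\subset\R^p$. Here $f_{i,\eta}=f(\cdot\mid X_i,\eta)$ is a known Lebesgue density with CDF $F_{i,\eta}$, and $Z_i=Z(X_i)$ is a known $d\times p$ matrix. The number $d$ of indices is fixed. A general parametric model of fixed dimension corresponds to $d=p$ and $Z_i=I_p$. Integer-valued responses are covered after adding independent uniform variables on $(0,1)$ to them. The infeasible transform is $U_i=F_{i,\eta_i}(Y_i)$.

We write $x_n\lesssim y_n$ if $x_n\le n^{o(1)}y_n$, and $x_n=\negl$ if $n^cx_n\to0$ for every $c$. Such bounds are uniform in $i$ and in all other arguments. Matrix norms are spectral, $\cL$ denotes a law, $\kappa$ denotes a multi-index, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

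Fix an integer $s\ge2$ and $\alpha\in[0,1)$. Set aside disjoint blocks of indices $\cB_0,\dots,\cB_{2^s-2}$, each of size $\lceil n/\log n\rceil$. The remaining $N=n-o(n)$ indices form the test sample $\cT$. Let $\cD_0$ denote the responses in $\cB_0$.

\begin{description}
\item[A1:] There are open sets $\cH_i\subset\R^d$, containing a ball of fixed radius around $\eta_i$, and functions $W_i\ge1$, such that:
\begin{enumerate}
\item[(i)] The densities $f_{i,\eta}$, $\eta\in\cH_i$, are positive on a common support and $s$ times continuously differentiable in $\eta$, with $|\partial_\eta^\kappa f_{i,\eta}|\le W_if_{i,\eta}$ for $|\kappa|\le s$.
\item[(ii)] For every fixed $q$, $\sup_{\eta\in\cH_i}\int W_i^qf_{i,\eta}\lesssim1$.
\end{enumerate}
\item[A2:] Let $\mathbb I_i$ be the Fisher information matrix of $f_{i,\eta}$ at $\eta_i$.
\begin{enumerate}
\item[(i)] $\max_i\|Z_i\|^2\lesssim n^\alpha$ and $\|\sum_{i\le n}Z_i\T Z_i\|\lesssim n$.
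\item[(ii)] For each $b\ge1$, the smallest eigenvalue of $\sum_{i\in\cB_b}Z_i\T\mathbb I_iZ_i$ is $\gtrsim n$.
\end{enumerate}
\item[A3:] There are an estimator $\check\theta$, based on $\cD_0$, and a sequence $\tau_0\lesssim n^{(\alpha-1)/2}$ such that the event
\[
\cE=\Big\{\max_{i\notin\cB_0}|Z_i(\check\theta-\theta_0)|\le\tau_0\Big\}
\]
has probability tending to one under $H_0$.
\end{description}

The sets, envelopes and bounds in A1--A3 are taken as known, because our tuning constants are computed from them. The results are uniform over any set of parameters on which the assumptions hold uniformly.

Assumption A1 is a condition of Cram\'er's type. With bounded indices and smooth links, it holds for every $s$ in normal, gamma, beta, Weibull, Student, logit, probit and Poisson regressions, also when scale or shape depends on covariates. The factor $n^{o(1)}$ accommodates indices of order $\sqrt{\log n}$, for example in normal, logit and Poisson models. Taking traces in A2 gives $p\lesssim n^\alpha$. Conversely, suppose that $p\le n^\alpha$ and $\|\mathbb I_i^{-1}\|\lesssim1$. Then A2 holds with probability tending to one for i.i.d.\ designs with uniformly sub-Gaussian rows and second-moment matrix bounded below. It also holds for balanced group effects, after rescaling. In general, the individual matrices $\mathbb I_i$ may be singular.

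\begin{rem}
Assumption A3 asks only for the usual rate. For fixed $p$ and $Z_i=I_p$, any root-$n$ consistent estimator will do. For growing $p$, suppose that $\Theta$ has diameter at most $n$ and that
\[
\sum_{i\in\cB_0}H^2(f_{i,Z_i\vartheta},f_{i,Z_i\vartheta'})\gtrsim n\min(1,|\vartheta-\vartheta'|^2),\qquad\vartheta,\vartheta'\in\Theta.
\]
Maximize the likelihood over a maximal $n^{-2}$-separated subset of $\Theta$, which has $\exp\{O(p\log n)\}$ points. The law of $\cD_0$ at $\theta_0$ is within $o(1)$ in total variation of its law at the nearest such point $\theta^\circ$. Under $\theta^\circ$, a point $\vartheta$ has at least the likelihood of $\theta^\circ$ with probability at most $\exp(-\frac12\sum_iH^2)$. A union bound gives $|\check\theta-\theta_0|^2\lesssim p/n$ with probability tending to one. This implies A3 for i.i.d.\ sub-Gaussian designs, since the other $Z_i$ are independent of $\check\theta$.
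\end{rem}

\section{A Normally Distributed Estimator}\label{sec:normal}

Put $a_i=Z_i\check\theta$, $\delta=\theta_0-\check\theta$ and $\delta_i=Z_i\delta$. We construct randomized estimators of $\delta$ at levels $r=0,\dots,s-1$. An estimator of level $r$ approximates the law $N(\delta,\sigma_r^2I_p)$, where $\sigma_r^2\lesssim n^{-1}$ is nonrandom. Set
\[
\tau=\max\Big\{\tau_0,\ n^{(\alpha-1)/2},\ \max_r\sigma_r\,\max_i\|Z_i\|\log n\Big\}\lesssim n^{(\alpha-1)/2}.
\]
The $\sigma_r$ defined below do not depend on $\tau$. Let $[\,\cdot\,]$ denote projection onto the ball of radius $2\tau$ about the origin of $\R^d$.

By A1(ii), Markov's inequality and a diagonal argument, there is a sequence $1\le B\lesssim1$ such that the subsets $\cY_i=\{W_i\le B\}$ of the supports satisfy
\begin{equation}\label{eq:tail}
\sup_{\eta\in\cH_i}\int_{\cY_i^c}W_i^2f_{i,\eta}=\negl.
\end{equation}
Let $\phi$ be the $N(0,I_d)$ density, and let $\He_\kappa$ be the Hermite polynomials, so that $\E\,\He_\kappa(\zeta)=\mu^\kappa$ for $\zeta\sim N(\mu,I_d)$. Define the truncated and centered versions
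\[
\mathsf H_\kappa(z)=\He_\kappa(z)1\{|z|\le\log n\},\qquad \overline{\mathsf H}_\kappa=\mathsf H_\kappa-\int\mathsf H_\kappa\phi.
\]
All randomizations below are mutually independent.

\subsection{Spreading an estimator over a set of observations}

Let $D$ be an estimator of level $r$, and let $\mathbf Z$ stack the $Z_i$ over a set $\cB$ of indices. Put
\[
\nu=\min\Big\{1,\Big(2\sigma_r^2\Big\|\sum_{i\le n}Z_i\T Z_i\Big\|\Big)^{-1/2}\Big\}\gtrsim1,\qquad \Gamma=\nu^2\sigma_r^2\mathbf Z\mathbf Z\T\preceq I/2.
\]
Draw $(G_i)_{i\in\cB}\sim N(0,I-\Gamma)$, and set
\begin{equation}\label{eq:spread}
\zeta_i=\nu[Z_iD]+G_i,\qquad h_{i0}=1,\qquad h_{i\kappa}=\nu^{-|\kappa|}\mathsf H_\kappa(\zeta_i),\quad1\le|\kappa|<s.
\end{equation}
We call this \emph{spreading} $D$ over $\cB$. If $D$ had exactly its target law and the projection were omitted, the $\zeta_i$ would be independent $N(\nu\delta_i,I_d)$ vectors. The $h_{i\kappa}$ would then be nearly unbiased estimators of $\delta_i^\kappa$, independent across $i$. They always satisfy $|h_{i\kappa}|\lesssim1$.

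\subsection{Raising the level}

An estimator of level $0$ is pure noise, drawn from $N(0,\sigma_0^2I_p)$ with $\sigma_0^2=1/n$. An estimator of level $r+1$ is built from two independent estimators of level $r$ and an unused block $\cB$. Spread both over $\cB$, obtaining $h_{i\kappa}$ and $h'_{i\kappa}$. For every $\kappa$ with $2\le|\kappa|<s$, fix a decomposition $\kappa=\kappa'+\kappa''$ into nonzero multi-indices. If $Q(u)$ is a polynomial whose terms have degrees between $2$ and $s-1$, let $\langle Q\rangle_i$ be the result of replacing each $u^\kappa$ by $h_{i\kappa'}h'_{i\kappa''}$.

Let $\psi_i=1_{\cY_i}\nabla_\eta\log f_{i,\eta}|_{\eta=a_i}$. Write the Taylor polynomial of degree $s-1$ of the map $u\mapsto\int\psi_if_{i,a_i+u}$ as
\[
m_i+M_iu+Q_i(u),
\]
where $Q_i$ collects the terms of degree at least two. Define $T_{i\kappa}$, for $|\kappa|=1$, as the components of $\psi_i(Y_i)-\langle Q_i\rangle_i$. For $2\le|\kappa|<s$, put $T_{i\kappa}=\langle(M_iu)^\kappa\rangle_i$. Thus $T_{i\kappa}$ estimates $(M_i\delta_i)^\kappa$, and $|T_{i\kappa}|\lesssim1$. For each $i\in\cB$, draw $\xi_i$ from the density
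\begin{equation}\label{eq:xi}
\phi(x)\Big\{1+\sum_{1\le|\kappa|<s}\frac{\lambda^{|\kappa|}}{\kappa!}T_{i\kappa}\overline{\mathsf H}_\kappa(x)\Big\}.
\end{equation}
Here $\lambda\in(0,1]$ is nonrandom, satisfies $\lambda\gtrsim1$, and is small enough that the sum never exceeds $1/2$ in absolute value.

Let $\mathbb J=\sum_{i\in\cB}Z_i\T M_iZ_i$. On $\cE$, for large $n$, its smallest eigenvalue is at least half the bound in A2(ii), as shown in the Appendix. Hence there is a nonrandom $\sigma_{r+1}^2\lesssim n^{-1}$ that bounds the norm of $\Sigma=\lambda^{-2}\mathbb J^{-1}\mathbf Z\T\mathbf Z\mathbb J^{-1}$. The new estimator is
\begin{equation}\label{eq:new}
\lambda^{-1}\mathbb J^{-1}\sum_{i\in\cB}Z_i\T\xi_i+G^{\circ},\qquad G^\circ\sim N(0,\sigma_{r+1}^2I_p-\Sigma).
\end{equation}
If the eigenvalue bound fails, we set it to zero.

An estimator of level $r$ uses $2^r-1$ blocks. The blocks $\cB_1,\dots,\cB_{2^s-2}$ therefore yield two estimators $D$ and $D'$ of level $s-1$, which are independent given $\cD_0$. Write $\sigma=\sigma_{s-1}$.

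\begin{thm}\label{thm:normal}
Suppose that $H_0$ and A1--A3 hold. Then, on $\cE$,
\[
\KL\big\{\cL(\check\theta+D\mid\cD_0)\,\big\|\,N(\theta_0,\sigma^2I_p)\big\}\lesssim n^{1-s(1-\alpha)},
\]
and the same bound holds for $D'$.
\end{thm}

The proof shows that each level multiplies the divergence by about $\tau^2$, until it reaches the Taylor error $n\tau^{2s}$. The reason is that the earlier estimators enter \eqref{eq:xi} only through products of two independent factors. The error in either factor is multiplied by the conditional mean of the other, which is of order at most $\tau$.

\section{The Feasible Transform}\label{sec:feasible}

Put $c_i=[Z_iD]$ for $i\in\cT$, and spread $D'$ over $\cT$ to obtain $\zeta_i$ and $h_{i\kappa}$. For $1\le|\kappa|<s$, let $\Delta_{i\kappa}$ be the result of replacing each monomial $u^{\kappa'}$ by $h_{i\kappa'}$ in the polynomial $(u-c_i)^\kappa-u^\kappa$. Let $b_{i\kappa}$ be the function $1_{\cY_i}\partial^\kappa f_{i,a_i}/(\kappa!f_{i,a_i})$ minus its mean under $f_{i,a_i}$. Put $\epsilon=1/\log n$. The transform has three steps.

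\begin{enumerate}
\item For each $i\in\cT$, set $Y_i^*=Y_i$ with probability $1-\epsilon$. Otherwise, draw $Y_i^*$ from
\begin{equation}\label{eq:replace}
f_{i,a_i}(y)\Big\{1+\frac{1-\epsilon}{\epsilon}\sum_{1\le|\kappa|<s}\Delta_{i\kappa}b_{i\kappa}(y)\Big\}.
\end{equation}
Since $|\Delta_{i\kappa}|\lesssim\tau$ and $|b_{i\kappa}|\lesssim1$, this is a density bounded by $2f_{i,a_i}$ for large $n$.
\item Let $\Pi$ be $N(\check\theta,\sigma^2I_p)$ conditioned on the convex set
\[
\cK=\Big\{\vartheta:\max_{i\in\cT}|Z_i(\vartheta-\check\theta)|\le\tau\Big\}.
\]
Put $\bar f_{i,\vartheta}=(1-\epsilon)f_{i,Z_i\vartheta}+\epsilon f_{i,a_i}$, with CDF $\bar F_{i,\vartheta}$. Draw $\widetilde\theta$ from the posterior proportional to $\prod_{i\in\cT}\bar f_{i,\vartheta}(Y_i^*)\,\Pi(d\vartheta)$, or from $\Pi$ if the likelihood vanishes.
\item Set $\widetilde U_i=\bar F_{i,\widetilde\theta}(Y_i^*)$, and $\widetilde U=(\widetilde U_i)_{i\in\cT}$.
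\end{enumerate}
If the ball of radius $\tau$ around $a_i$ is not contained in $\cH_i$ for some $i\notin\cB_0$, we set $\widetilde U=0$. For large $n$, this does not happen on $\cE$.

\begin{thm}\label{thm:main}
Suppose that $H_0$ and A1--A3 hold. Then, on $\cE$,
\[
\TV\big\{\cL(\widetilde U\mid\cD_0),\ \mathrm{Unif}[0,1]^N\big\}\lesssim n^{\{1-s(1-\alpha)\}/2}.
\]
In particular, the distance tends to zero if $\alpha<1-1/s$.
\end{thm}

The sum in \eqref{eq:replace} estimates the Taylor expansion of $(f_{i,\eta_i-c_i}-f_{i,\eta_i})/f_{i,a_i}$. The proof shows that $Y_i^*$ consequently has density close to $\bar f_{i,\theta^*}$, where $\theta^*=\theta_0-D$. By Theorem~\ref{thm:normal}, $\theta^*$ is nearly a draw from $\Pi$.

\begin{rem}
The bound is simultaneous over all tests based on $\widetilde U$, $\cD_0$ and the covariates. Any statistic can therefore be calibrated by simulating uniform variables, with no refitting of the model. If Step 2 uses an approximate sampler, its expected total variation error is added to the bound.
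\end{rem}

\section{Data-Dependent Grouping}\label{sec:grouping}

Choose a number of rows $L\ge2$ and column totals $N_1,\dots,N_J$ that sum to $N$. These may depend on the covariates and on $\cD_0$. A \emph{sequential grouping rule} fills an $L\times J$ table in $N$ steps. At each step, it selects an unvisited $i\in\cT$, a column that is not yet full, and an ordered partition of $[0,1]$ into $L$ sets of measure $1/L$. It then observes $\widetilde U_i$ and adds one to the corresponding cell. The selections may be arbitrary measurable functions of all the covariates, $\cD_0$, independent randomization, and the transforms already visited.

Every partition of the covariate space that is computed from the covariates and $\cD_0$ is a special case, with no requirement of convergence or bounded complexity. Random trees and quantile groups of the fitted indices $a_i$ are examples. So is a tree that is refitted to the visited transforms before each assignment. With cell counts $O_{\ell j}$, the Pearson statistic is
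\[
\widehat X^2=\sum_{j=1}^J\sum_{\ell=1}^L\frac{(O_{\ell j}-N_j/L)^2}{N_j/L}.
\]

\begin{thm}\label{thm:pearson}
Suppose that $H_0$ and A1--A3 hold with $\alpha<1-1/s$, and let $\ell_n\to\infty$. Then, uniformly on $\cE$ and over all sequential grouping rules with $\min_jN_j\ge\max(L,\ell_n)$,
\[
\sup_x\Big|P(\widehat X^2\le x\mid\cD_0)-P(\chi^2_{J(L-1)}\le x)\Big|\to0.
\]
\end{thm}

No degrees of freedom are subtracted, and $J(L-1)$ may be smaller than $p$. For instance, a table with two cells gives a valid test of a logit model with $n^{0.99}$ coefficients.

\section{Power}\label{sec:power}

We treat fixed alternatives first. Let the rows be the intervals of length $1/L$, and let the columns be the cells of a partition of the covariate space, which carries a metric. Write $A(i)$ for the cell that contains $X_i$.

\begin{thm}\label{thm:consistency}
Let the responses have any distribution, and let the model satisfy A1(i)--(ii). Suppose that, with probability tending to one, the balls of radius $\tau$ around the $a_i$ lie in the $\cH_i$ and
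\[
\Big|\frac1N\sum_{i\in\cT}v\{F_{i,a_i}(Y_i),X_i\}\Big|\ge c>0,
\]
where $|v|\le1$, $\int_0^1v(u,x)\,du=0$, and $v$ is Lipschitz with a fixed constant. If $L\to\infty$, $JL=o(n)$ and $N^{-1}\sum_{i\in\cT}\min\{1,\operatorname{diam}A(i)\}\to_P0$, then the chi-squared test based on $\widehat X^2$ rejects with probability tending to one.
\end{thm}

Suppose that the data are i.i.d.\ from a fixed law outside a fixed model, with Euclidean covariates, and that $\check\theta$ has a limit. The transform at that limit is not conditionally uniform, so a suitable $v$ exists. With shrinking cells, the test is therefore omnibus.

We now consider local alternatives. The variables $U_i=F_{i,\eta_i}(Y_i)$ are still evaluated at a point $\theta_0$ that satisfies A1--A3.

\begin{description}
\item[A4:] Under $Q_n$, the responses are independent and $U_i$ has density $1+t_i/\sqrt n$ on $(0,1)$, where:
\begin{enumerate}
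\item[(i)] The functions $t_i=t_{n,i}$ belong to a fixed compact set of mean-zero elements of $L^2(0,1)$.
\item[(ii)] With $\rho_i=\int t_i(F_{i,\eta_i})\nabla f_{i,\eta_i}$, we have $|n^{-1/2}\sum_{i\in\cT}Z_i\T\rho_i|\lesssim n^{\alpha/2}$.
\end{enumerate}
\end{description}

Assumption A4(ii) says that the departure is orthogonal to the scores, up to sampling error. For i.i.d.\ covariates with $\E[Z_i\T\rho_i]=0$, the expected square of its left-hand side is at most $\E|Z_i\T\rho_i|^2$, which has the required order. A component along the scores is, to first order, a change of $\theta_0$. Thus A4 centers the alternative at the null point that absorbs this component.

\begin{thm}\label{thm:power}
Suppose that A1--A4 hold with $\alpha<1-1/s$. Then
\[
\TV\big\{\cL_{Q_n}(\cD_0,\widetilde U),\ \cL_{Q_n}(\cD_0,(U_i)_{i\in\cT})\big\}\to0.
\]
\end{thm}

Every test thus has the same limiting power as its infeasible counterpart. In particular, the test that rejects for large $\sum_it_i(\widetilde U_i)$ attains the Neyman--Pearson bound for known $\theta_0$. The transform itself does not depend on the direction $t$. For a table with fixed rows $I_\ell$ and a fixed number of covariate cells $A_j$ of non-vanishing relative size, $\widehat X^2$ is asymptotically noncentral $\chi^2_{J(L-1)}$ with noncentrality
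\[
\sum_{j,\ell}\frac{L}{nN_j}\Big(\sum_{i\in\cT:\,X_i\in A_j}\int_{I_\ell}t_i\Big)^2.
\]

\section{The Dimension Threshold}\label{sec:threshold}

The restriction on $\alpha$ is a property of the testing problem.

\begin{thm}\label{thm:lower}
For every $s\ge2$, there is a family of densities $f_\eta$, $\eta\in\R$, with the following property. Let $1-1/s<\alpha<1$, $p=\lfloor n^\alpha\rfloor$ and $c>0$. There are a design and a set $\Theta$ on which A1--A3 hold uniformly, and a finite set $\mathcal Q_n$ of alternatives that satisfy A4 with
\[
t_i(u)=\gamma_n\sgn(2u-1),\qquad c\le\gamma_n<2^sc,
\]
such that every sequence of possibly randomized tests $\varphi_n$ satisfies
\[
\min_{Q\in\mathcal Q_n}\E_Q\varphi_n\le\sup_{\theta\in\Theta}\E_\theta\varphi_n+o(1).
\]
\end{thm}

Against each of these alternatives, the two-cell Pearson test based on the $U_i$ has noncentrality $\gamma_n^2\geq c^2$. Its limiting power is as close to one as we wish when $c$ is large. Hence no transformation can satisfy the conclusions of both Theorems~\ref{thm:main} and~\ref{thm:power}, uniformly in the parameter, when $\alpha>1-1/s$.

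\section{Concluding Remarks}\label{sec:conclusion}

In index models with $s$ derivatives, estimating $n^\alpha$ parameters has no first-order cost for specification testing when $\alpha<1-1/s$. For larger $\alpha$, it can remove all power against $n^{-1/2}$ alternatives. Below the threshold, one transformation settles the null distribution of every statistic, so the partition can be chosen for power alone.

The results are asymptotic. The factors $n^{o(1)}$ and the number of auxiliary blocks grow quickly with $s$, and we make no claim about finite-sample performance. The tests are randomized. The lower bound is a worst case over the smoothness class, and it does not cover the boundary $\alpha=1-1/s$. For analytic models, the exact range of $p$ between $n^{1-o(1)}$ and $n$ remains to be determined.

\section*{Appendix}

Except in the proofs of Theorems~\ref{thm:consistency} and~\ref{thm:lower}, we work under $H_0$, condition on $\cD_0$, and assume that $\cE$ occurs and $n$ is large. Thus $\check\theta$ is fixed and $|\delta_i|\le\tau$ for $i\notin\cB_0$.

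We record some consequences of A1. Differentiation under the integral gives $\int\partial^\kappa f_{i,\eta}=0$ for $1\le|\kappa|<s$. By \eqref{eq:tail}, the mean subtracted in $b_{i\kappa}$ is then $\negl$, and so is $m_i$. On $\cY_i$, the gradient of $\log f_{i,\eta}$ is bounded by $\sqrt dB$, and $B\tau\to0$. Consequently, for $|u|,|u'|\le\tau$,
\begin{gather}
f_{i,a_i+u}\le2f_{i,a_i+u'}\quad\text{on }\cY_i,\label{eq:ratio}\\
\Big|f_{i,a_i+u}-f_{i,a_i}\Big\{1+\sum_{1\le|\kappa|<s}b_{i\kappa}u^\kappa\Big\}\Big|\lesssim\tau^sf_{i,a_i}\quad\text{on }\cY_i,\label{eq:taylor}\\
\int|f_{i,a_i+u}-f_{i,a_i+u'}|\lesssim\tau.\label{eq:lone}
\end{gather}
On $\cY_i$, the derivative of $\nabla f_{i,\eta}\nabla f_{i,\eta}\T/f_{i,\eta}$ is bounded by a constant times $B^3f_{i,\eta}$. With \eqref{eq:tail}, this gives $\|M_i-\mathbb I_i\|\lesssim\tau$. By A2(i), $\mathbb J$ differs from the matrix in A2(ii) by $\lesssim n\tau$ in norm. This proves the eigenvalue bound used in \eqref{eq:new}.

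\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:normal}.}

We need two lemmas. We use Talagrand's (1996) inequality: if $\KL\{\cL(D)\|N(\delta,\sigma^2I_p)\}\le K$, there is a coupling of $D$ with $D^*\sim N(\delta,\sigma^2I_p)$ such that $\E|D-D^*|^2\le2\sigma^2K$.

\begin{lemma}\label{lem:spread}
Let $\KL\{\cL(D)\|N(\delta,\sigma_r^2I_p)\}\le K$, and spread $D$ over $\cB$. For $1\le|\kappa|<s$, put $e_{i\kappa}=\E[h_{i\kappa}\mid\zeta_j,\,j<i]-\delta_i^\kappa$. Then:
\begin{enumerate}
\item[(a)] $\KL\{\cL(\zeta)\|\bigotimes_iN(\nu\delta_i,I_d)\}\le2K+\negl$;
\item[(b)] $\sum_i\E e_{i\kappa}^2\lesssim K+\negl$;
\item[(c)] $\max_i\E e_{i\kappa}^2\lesssim\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take Talagrand's coupling, independent of $G$. The vector $\nu\mathbf ZD^*+G$ has the product law in (a). Joint convexity of the divergence and $I-\Gamma\succeq I/2$ bound the divergence by
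\[
\nu^2\sum_i\E\big|[Z_iD]-Z_iD^*\big|^2\le2\nu^2\|\mathbf Z\|^2\,\E|D-D^*|^2+2\sum_i\E\big|[Z_iD^*]-Z_iD^*\big|^2,
\]
because projection is a contraction. The first term is at most $2K$, by the choice of $\nu$. The second is $\negl$, since $Z_iD^*$ has mean of norm at most $\tau$ and covariance of norm at most $\tau^2/\log^2n$.

(b) By the chain rule, the divergence in (a) equals
\[
\sum_i\E\,\KL\{\cL(\zeta_i\mid\zeta_j,\,j<i)\,\|\,N(\nu\delta_i,I_d)\}.
\]
Under $N(\nu\delta_i,I_d)$, the mean of $h_{i\kappa}$ is $\delta_i^\kappa+\negl$. Since $|h_{i\kappa}|\lesssim1$, Pinsker's inequality gives (b).

(c) Given $D$ and $(\zeta_j)_{j<i}$, the vector $\zeta_i$ is normal with a nonrandom covariance $V_i$. Conditioning also on the later coordinates can only reduce this covariance. Hence
\[
V_i^{-1}\preceq\{(I-\Gamma)^{-1}\}_{ii}\preceq I_d+2\Gamma_{ii},
\]
where the subscript denotes a diagonal block. Moreover, $\E|\zeta_i|^2\le d+4\tau^2$ and $\tr\Gamma_{ii}\le d\tau^2$. The expected divergence of the conditional law from $N(0,I_d)$ is therefore
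\[
\tfrac12\{\E|\zeta_i|^2-d-\log\det V_i\}\le(2+d)\tau^2.
\]
Under $N(0,I_d)$, the mean of $h_{i\kappa}$ is $\negl$. Pinsker's and Jensen's inequalities give $\E(\E[h_{i\kappa}\mid\zeta_j,\,j<i])^2\lesssim\tau^2$. Since $|\delta_i^\kappa|\le\tau$, (c) follows.
\end{proof}

\begin{lemma}\label{lem:step}
If both estimators of level $r$ have divergence at most $K$ from $N(\delta,\sigma_r^2I_p)$, then the divergence of \eqref{eq:new} from $N(\delta,\sigma_{r+1}^2I_p)$ is $\lesssim\tau^2K+n\tau^{2s}$.
\end{lemma}

\begin{proof}
Let $\cF_i$ be generated by $(\zeta_j,\zeta'_j,Y_j,\xi_j)$ for $j\in\cB$, $j<i$. The arrays $\zeta$ and $\zeta'$, the responses in $\cB$, and the randomizations in \eqref{eq:xi} are independent. Given $\cF_i$, the variables $\zeta_i$, $\zeta_i'$ and $Y_i$ are therefore independent, with laws $\cL(\zeta_i\mid\zeta_j,\,j<i)$, $\cL(\zeta'_i\mid\zeta'_j,\,j<i)$ and $f_{i,\eta_i}$. In particular,
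\[
\E[h_{i\kappa'}h'_{i\kappa''}\mid\cF_i]-\delta_i^{\kappa'+\kappa''}=e_{i\kappa'}\delta_i^{\kappa''}+e'_{i\kappa''}\delta_i^{\kappa'}+e_{i\kappa'}e'_{i\kappa''}.
\]
Both multi-indices are nonzero, and $e_{i\kappa'}$ is independent of $e'_{i\kappa''}$. By Lemma~\ref{lem:spread}(b)--(c), the expected squares of these errors have sum $\lesssim\tau^2K+\negl$. Taylor's theorem on $\cY_i$ and \eqref{eq:ratio} give
\[
|\E\psi_i(Y_i)-M_i\delta_i-Q_i(\delta_i)|\lesssim\tau^s.
\]
The coefficients of $M_i$ and $Q_i$ are $\lesssim1$. Thus $d_{i\kappa}=\E[T_{i\kappa}\mid\cF_i]-(M_i\delta_i)^\kappa$ satisfies
\begin{equation}\label{eq:dsum}
\sum_{i\in\cB}\ \sum_{1\le|\kappa|<s}\E d_{i\kappa}^2\lesssim\tau^2K+n\tau^{2s}.
\end{equation}

Put $\mu_i=\lambda M_i\delta_i$, so that $|\mu_i|\lesssim\tau$. The density of $N(\mu_i,I_d)$ is $\phi r_i$, where $r_i(x)=\exp(\mu_i\T x-|\mu_i|^2/2)$. The Taylor polynomial of $r_i$ in $\mu_i$ is $\sum_{|\kappa|<s}\mu_i^\kappa\He_\kappa/\kappa!$, and the remainder is $O(|\mu_i|^s)$ in $L^4(\phi)$. Also, $\|\He_\kappa-\overline{\mathsf H}_\kappa\|_{L^4(\phi)}=\negl$ for $\kappa\ne0$.

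The density of $\xi_i$ given $\cF_i$ is \eqref{eq:xi} with $T_{i\kappa}$ replaced by its conditional mean. Call it $\phi\tilde r_i$. Bounding the divergence by the chi-squared divergence, we obtain
\[
\KL(\phi\tilde r_i\|\phi r_i)\le\int\frac{(\tilde r_i-r_i)^2}{r_i}\phi\le\|\tilde r_i-r_i\|_{L^4(\phi)}^2\|r_i^{-1}\|_{L^2(\phi)}\lesssim\tau^{2s}+\sum_\kappa d_{i\kappa}^2.
\]
The chain rule, convexity and \eqref{eq:dsum} now give
\[
\KL\Big\{\cL(\xi)\,\Big\|\,\bigotimes_iN(\mu_i,I_d)\Big\}\le\sum_i\E\,\KL(\phi\tilde r_i\|\phi r_i)\lesssim\tau^2K+n\tau^{2s}.
\]
Under the product law, \eqref{eq:new} is exactly $N(\delta,\sigma_{r+1}^2I_p)$. The data processing inequality completes the proof.
\end{proof}

At level $0$, the divergence is $n|\delta|^2/2$. By A2(ii),
\[
n|\delta|^2\lesssim\sum_{i\in\cB_1}\delta_i\T\mathbb I_i\delta_i\lesssim n\tau^2.
\]
By Lemma~\ref{lem:step} and induction, the divergence at level $r\le s-1$ is $\lesssim n\tau^{2r+2}$. At level $s-1$, it is $\lesssim n\tau^{2s}\lesssim n^{1-s(1-\alpha)}$. \hfill$\square$

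\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}

\step{Step 1: Replacement of the auxiliary variables.}

Let $\theta^*=\theta_0-D$. The variables $D$, $\zeta=(\zeta_i)_{i\in\cT}$ and $(Y_i)_{i\in\cT}$ are independent. Let $P'$ be the law under which they are still independent and the responses are unchanged, but $\theta^*\sim\Pi$ and the $\zeta_i$ are independent $N(\nu\delta_i,I_d)$ vectors. The three steps of the transform are carried out as before.

If $D\sim N(\delta,\sigma^2I_p)$, then $\theta^*\sim N(\check\theta,\sigma^2I_p)$. This law gives mass $\negl$ to the complement of $\cK$, by the definition of $\tau$. Theorem~\ref{thm:normal}, Lemma~\ref{lem:spread}(a) and Pinsker's inequality therefore show that $P'$ is within $\lesssim\sqrt n\,\tau^s$ of the actual law in total variation.

\step{Step 2: The law of the modified responses.}

Work under $P'$, conditionally on $\theta^*\in\cK$. Since $Z_iD=\delta_i-Z_i(\theta^*-\check\theta)$ has norm at most $2\tau$, we have $c_i=Z_iD$. Hence
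\[
a_i+\delta_i-c_i=Z_i\theta^*,\qquad|\delta_i-c_i|\le\tau.
\]
The pairs $(Y_i,Y_i^*)$ are independent across $i$, and $Y_i^*$ has density
\[
g_i=(1-\epsilon)f_{i,a_i+\delta_i}+\epsilon f_{i,a_i}+(1-\epsilon)f_{i,a_i}\sum_{1\le|\kappa|<s}b_{i\kappa}\,\E\Delta_{i\kappa},
\]
where $\E\Delta_{i\kappa}=(\delta_i-c_i)^\kappa-\delta_i^\kappa+\negl$. Applying \eqref{eq:taylor} at $u=\delta_i$ and at $u=\delta_i-c_i$ gives
\begin{equation}\label{eq:shift}
|g_i-\bar f_{i,\theta^*}|\lesssim\tau^sf_{i,a_i}\quad\text{on }\cY_i.
\end{equation}
We have $\bar f_{i,\theta^*}\ge\epsilon f_{i,a_i}$ and $g_i\le f_{i,\eta_i}+2f_{i,a_i}$. Together with \eqref{eq:tail}, this yields
\[
H^2(g_i,\bar f_{i,\theta^*})\le\int_{\cY_i}\frac{(g_i-\bar f_{i,\theta^*})^2}{\epsilon f_{i,a_i}}+\int_{\cY_i^c}(g_i+\bar f_{i,\theta^*})\lesssim\tau^{2s}.
\]
Let $P''$ be the Bayesian model in which $\theta^*\sim\Pi$ and, given $\theta^*$, the $Y_i^*$ are independent with densities $\bar f_{i,\theta^*}$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. The laws of $(\theta^*,Y^*,\widetilde\theta)$ under $P'$ and $P''$ are therefore within $\lesssim\sqrt n\,\tau^s$.

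\step{Step 3: Exact uniformity in the Bayesian model.}

Under $P''$, the variable $\widetilde\theta$ is drawn from the conditional law of $\theta^*$ given $Y^*$. Hence $(\widetilde\theta,Y^*)$ and $(\theta^*,Y^*)$ have the same law. Given $\widetilde\theta$, the $Y_i^*$ are then independent with continuous CDFs $\bar F_{i,\widetilde\theta}$, so $\widetilde U$ is exactly uniform on $[0,1]^N$. Steps 1 and 2 give the stated bound. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:pearson}.}

By Theorem~\ref{thm:main}, we may assume that $\widetilde U$ is exactly uniform. Given the past, the next visited transform is then uniform, and so is its row label. Fix an array of labels, indexed by column and by order of arrival within the column. Multiply by $L^k$ the indicator that the first $k$ labels agree with this array. The resulting sequence is a martingale with mean one, so each array has probability $L^{-N}$. The columns are thus independent equiprobable multinomial vectors.

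It suffices to consider arbitrary sequences of admissible $(L,J,N_1,\dots,N_J)$. Passing to a subsequence, we assume that each of $L$ and $J$ is constant or tends to infinity. Let $X_j^2$ be the contribution of column $j$, and put
\[
R_j=\frac{X_j^2-(L-1)}{\sqrt{2(L-1)}}.
\]
Then $\E R_j=0$ and $\E R_j^2=1-1/N_j$. Take any sequence $j=j_n$. If $L$ is constant, $R_j$ converges in law to a standardized $\chi^2_{L-1}$ variable. If $L\to\infty$, it converges to $N(0,1)$, because Pearson's statistic for equiprobable cells is asymptotically normal when the number of cells diverges and the expected counts are bounded away from zero (Morris, 1975).

Both limits have second moment one. Hence $R_{j_n}^2$ is uniformly integrable for every sequence $j_n$. If $J\to\infty$, Lindeberg's theorem gives $J^{-1/2}\sum_jR_j\to_dN(0,1)$. If $J$ is constant, the limit follows from independence. In each case, the limit is continuous and coincides with that of the standardized $\chi^2_{J(L-1)}$ law. The distribution functions therefore converge uniformly. \hfill$\square$

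\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:consistency}.}

With probability tending to one, at most $2\epsilon N$ responses are replaced. For the others, $\widetilde\theta\in\cK$ and \eqref{eq:lone} give $|\widetilde U_i-F_{i,a_i}(Y_i)|\lesssim\tau$. Choose a point $x_j$ in each cell, and let $v_{\ell j}$ be the average of $v(\cdot,x_j)$ over the $\ell$th interval. Then $|v_{\ell j}|\le1$ and $\sum_\ell v_{\ell j}=0$. The Lipschitz condition and the Cauchy--Schwarz inequality give, with probability tending to one,
\[
\frac c2\le\frac1N\Big|\sum_{\ell,j}v_{\ell j}(O_{\ell j}-N_j/L)\Big|\le(\widehat X^2/N)^{1/2}.
\]
The critical value is $O(JL)=o(N)$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:power}.}

Put $S(u)=n^{-1/2}\sum_{i\in\cT}t_i(u_i)$ and $U=(U_i)_{i\in\cT}$. Steps 1--3 show that, under $H_0$,
\begin{equation}\label{eq:key}
S(\widetilde U)-S(U)=o_P(1).
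\end{equation}
Define
\[
w_i=1_{\cY_i}\,t_i(F_{i,\eta_i}),\qquad S^*=n^{-1/2}\sum_{i\in\cT}w_i(Y_i^*),\qquad\beta(\vartheta)=n^{-1/2}\sum_{i\in\cT}\int w_i\bar f_{i,\vartheta}.
\]
By A4(i), the functions $t_i^2$ are uniformly integrable. We use the laws $P'$ and $P''$ from the proof of Theorem~\ref{thm:main}. Since $\alpha<1-1/s$, convergence in probability under either law carries over to the actual law.

\step{Step 1: The infeasible transform.}

Under $P'$ and given $\theta^*$, the variables $w_i(Y_i^*)-t_i(U_i)$ are independent. Their second moments are $o(1)$, uniformly in $i$. Indeed, retained responses contribute at most $\E[t_i^2(U_i)1\{Y_i\notin\cY_i\}]=o(1)$, and replaced responses contribute $O(\epsilon)$, by \eqref{eq:ratio}. By \eqref{eq:shift}, the conditional mean of $S^*-S(U)$ differs from $\beta(\theta^*)$ by $\lesssim\sqrt n\,\tau^s$. Hence
\[
S(U)=S^*-\beta(\theta^*)+o_P(1).
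\]

\step{Step 2: The feasible transform.}

Under $P''$ and given $\widetilde\theta$, the variables $w_i(Y_i^*)-t_i(\widetilde U_i)$ are independent, and $S^*-S(\widetilde U)$ has mean $\beta(\widetilde\theta)$. We claim that their second moments are also uniformly $o(1)$.

Fix $\varepsilon>0$. By compactness, each $t_i$ is within $\varepsilon$ in $L^2$ of one of finitely many Lipschitz functions. Replacing $t_i$ by that function changes each of the two terms by $O(\varepsilon)$ in $L^2$, because $\widetilde U_i$ is uniform and $\bar f_{i,\widetilde\theta}\le2f_{i,\eta_i}$ on $\cY_i$. For the Lipschitz functions, the claim follows from \eqref{eq:tail} and from the bound $|\widetilde U_i-F_{i,\eta_i}(Y_i^*)|\lesssim\tau$, which is implied by \eqref{eq:lone}. Since $\varepsilon$ is arbitrary,
\[
S(\widetilde U)=S^*-\beta(\widetilde\theta)+o_P(1).
\]

\step{Step 3: Concentration of the centering.}

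For $\vartheta\in\cK$, A1(i), \eqref{eq:tail} and \eqref{eq:ratio} give $\int w_i\nabla f_{i,Z_i\vartheta}=\rho_i+\rho_i^\circ$, with $|\rho_i^\circ|\lesssim\tau$. By A2(i),
\[
\Big|\sum_{i\in\cT}Z_i\T\rho_i^\circ\Big|\le\Big\|\sum_{i\le n}Z_i\T Z_i\Big\|^{1/2}\Big(\sum_{i\in\cT}|\rho_i^\circ|^2\Big)^{1/2}\lesssim n\tau.
\]
With A4(ii), this yields $|\nabla\beta|\lesssim n^{\alpha/2}+\sqrt n\,\tau\lesssim n^{\alpha/2}$ on the convex set $\cK$. Extend $\beta$ to $\R^p$ with the same Lipschitz constant. By the Gaussian Poincar\'e inequality, its variance under $N(\check\theta,\sigma^2I_p)$ is $\lesssim\sigma^2n^\alpha\lesssim n^{\alpha-1}$. Under $P''$, both $\theta^*$ and $\widetilde\theta$ have law $\Pi$, which is within $\negl$ of this normal law. Thus $\beta(\theta^*)-\beta(\widetilde\theta)=o_P(1)$, and \eqref{eq:key} follows. All the bounds are uniform on $\cE$, so \eqref{eq:key} also holds unconditionally.

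\step{Step 4: Change of measure.}

Giving the responses outside $\cT$ their null laws changes $Q_n$ by at most $\sum_{i\notin\cT}\|t_i\|_2^2/n\to0$ in squared Hellinger distance. We make this change. The likelihood ratio with respect to the null is then $\Lambda(U)$, where
\[
\Lambda(u)=\prod_{i\in\cT}\{1+t_i(u_i)/\sqrt n\},\qquad\E\Lambda(U)^2=O(1).
\]
Uniform integrability gives $\max_i|t_i(U_i)|=o_P(\sqrt n)$ and a law of large numbers for the $t_i^2(U_i)$. Therefore
\[
\log\Lambda(U)=S(U)-\frac1{2n}\sum_{i\in\cT}\|t_i\|_2^2+o_P(1),\qquad S(U)=O_P(1).
\]
By Theorem~\ref{thm:main}, the same holds with $\widetilde U$ in place of $U$. Hence \eqref{eq:key} gives $\Lambda(\widetilde U)-\Lambda(U)=o_P(1)$. For fixed $M$, and uniformly over measurable $\varphi$ with values in $[0,1]$,
\begin{align*}
\E_{Q_n}\varphi(\cD_0,\widetilde U)&=\E[\varphi(\cD_0,\widetilde U)\{\Lambda(U)\wedge M\}]+O(1/M)\\
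&=\E[\varphi(\cD_0,\widetilde U)\{\Lambda(\widetilde U)\wedge M\}]+O(1/M)+o(1)\\
&=\E[\varphi(\cD_0,U)\{\Lambda(U)\wedge M\}]+O(1/M)+o(1)\\
&=\E_{Q_n}\varphi(\cD_0,U)+O(1/M)+o(1).
\end{align*}
The third equality uses Theorem~\ref{thm:main} again. Letting $M\to\infty$ proves the result. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}

\step{Step 1: The model and the design.}

Let $\omega:\R\to[0,1]$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. With $\phi$ now the univariate normal density, define
\[
w(\eta)=\sum_{k\ge1}2^{-ks}\omega(\eta-k)\sin^2(2^k\pi\eta),\qquad f_\eta(y)=\frac{1+w(\eta)\sgn y}{2|y|}\,\phi(\log|y|-\eta).
\]
Thus $\log|Y|\sim N(\eta,1)$ is independent of $\sgn Y$, which has mean $w(\eta)$. We have $0\le w\le1/4$, and the first $s$ derivatives of $w$ are bounded. Assumption A1 holds on $\cH_i=(-\log n,\log n)$, with $W_i(y)$ a constant multiple of $(\log n+|\log|y||)^s$. The Fisher information is at least one.

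Assign the observations cyclically to $p$ groups, and let the blocks consist of consecutive indices. Let $Z_i$ be $\sqrt p$ times the coordinate row vector of the group of $i$. Each group $g$ then has a free index $\eta^{(g)}$, and A2 holds. Let $\Theta$ be the set on which every $|\eta^{(g)}|\le\frac12\log n$. The group means of $\log|Y_i|$ in $\cB_0$ satisfy A3 uniformly, with $\tau_0=n^{(\alpha-1)/2}\log^2n$.

\step{Step 2: The alternatives.}

Choose $k$ so that $\gamma_n=\sqrt n\,2^{-ks}\in[c,2^sc)$. For large $n$, we have $1\le k\le\frac12\log n-1$. For $j=0,1$, put
\[
\mathcal G_j=\{k+2^{-k}(z+j/2):z\in\mathbb Z\},\qquad\mathcal G_j'=\mathcal G_j\cap[k-1/4,k+1/4].
\]
On $\mathcal G_0'$, both $w$ and its derivative vanish. There $F_\eta(0)=1/2$ and the score is $\log|y|-\eta$. Hence $t_i(U_i)=\gamma_n\sgn Y_i$ is exactly orthogonal to the score.

Let $\mathcal Q_n$ consist of the alternatives in this direction whose base point has all its indices in $\mathcal G_0'$. They satisfy A4. Under each of them, the signs are i.i.d.\ with mean $2^{-ks}$ and independent of the $\log|Y_i|$. The same is true under every null point whose indices lie in $\mathcal G_1'$, because $w=2^{-ks}$ there.

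\step{Step 3: Two indistinguishable mixtures.}

Let $m=\lceil n/p\rceil$. For $j=0,1$, draw the $\eta^{(g)}$ independently from $\mathcal G_j'$, with weights proportional to $\phi\{\sqrt m(\eta-k)\}$. This defines a mixture of alternatives for $j=0$ and a mixture of null laws for $j=1$. By Step 2, only the $\log|Y_i|$ can distinguish them. Adding observations so that every group has size $m$ cannot decrease the total variation distance. By sufficiency, it is then enough to compare the group means.

Replacing $\mathcal G_j'$ by $\mathcal G_j$ changes the priors by $O(pe^{-m/64})=o(1)$. Put $\varrho=2^{-k}\sqrt m$, so that $\varrho^2\asymp n^{1-\alpha-1/s}$ tends to zero at a polynomial rate. Let $\phi_{\mu,v}$ be the $N(\mu,v)$ density. After centering at $k$ and multiplying by $\sqrt m$, a group mean has density
\[
\frac{\sum_x\phi(x)\phi(z-x)}{\sum_x\phi(x)}=\phi_{0,2}(z)\,\frac{\varrho\sum_x\phi_{z/2,1/2}(x)}{\varrho\sum_x\phi(x)},
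\]
where the sums run over $x\in\varrho(\mathbb Z+j/2)$. For $v\ge1/2$, Poisson summation gives
\[
\varrho\sum_x\phi_{\mu,v}(x)=1+O(e^{-\pi^2/\varrho^2}),
\]
uniformly in $\mu$ and $j$. Both densities are therefore $\phi_{0,2}(z)\{1+O(e^{-\pi^2/\varrho^2})\}$. The two mixtures are within $O(pe^{-\pi^2/\varrho^2})+o(1)=o(1)$ in total variation. For any test, the average power over $\mathcal Q_n$ thus exceeds the average null rejection probability by at most $o(1)$. \hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1988). Chi-square diagnostic tests for econometric models: Theory. \emph{Econometrica} 56, 1419--1453.

Awan, J. and Z. Cai (2020). One step to efficient synthetic data. arXiv:2006.02397.

Bai, J. (2003). Testing parametric conditional distributions of dynamic models. \emph{Review of Economics and Statistics} 85, 531--549.

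Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Annals of Statistics} 50, 2514--2544.

Bhaduri, R., A. Bhattacharyya, R. F. Barber, and L. Janson (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Brown, R. L., J. Durbin, and J. M. Evans (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society, Series B} 37, 149--192.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

Delgado, M. A. and A. Raiola (2026). Regression model checks using data-dependent partitions. arXiv:2611.36087.

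Delgado, M. A. and W. Stute (2008). Distribution-free specification tests of conditional models. \emph{Journal of Econometrics} 143, 37--55.

Delgado, M. A. and J. Vainora (2022). Conditional distribution specification testing based on data-dependent partitions. arXiv preprint.

Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika} 48, 41--55.

Grama, I. and M. Nussbaum (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probability Theory and Related Fields} 111, 167--214.

Hu, Y., H. Li, and X. Xia (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

Jankov\'a, J., R. D. Shah, P. B\"uhlmann, and R. J. Samworth (2020). Goodness-of-fit testing in high dimensional generalized linear models. \emph{Journal of the Royal Statistical Society, Series B} 82, 773--795.

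Johnson, V. E. (2004). A Bayesian $\chi^2$ test for goodness-of-fit. \emph{Annals of Statistics} 32, 2361--2384.

Johnson, V. E. (2007). Bayesian model assessment using pivotal quantities. \emph{Bayesian Analysis} 2, 719--734.

Khmaladze, E. V. (1982). Martingale approach in the theory of goodness-of-fit tests. \emph{Theory of Probability and Its Applications} 26, 240--257.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. \emph{Annals of Statistics} 50, 2386--2415.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Lou, M., G. Bresler, and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Annals of Statistics} 24, 307--335.

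Morris, C. (1975). Central limit theorems for multinomial sums. \emph{Annals of Statistics} 3, 165--188.

O'Reilly, F. J. and C. P. Quesenberry (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. \emph{Annals of Statistics} 1, 74--83.

Pollard, D. (1979). General chi-square goodness-of-fit tests with data-dependent cells. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 50, 317--331.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics} 23, 470--472.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} 6, 587--600.

\endgroup
\end{document}
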